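# Hidden Resonances: Limits on Learning the Link in Gaussian Single Index Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Estimation of the monotone link of a Single Index Latent Variable (SILVar) model is studied for $m$ tasks, $n$ samples, $r$ Gaussian latent variables, Gaussian noise, and a link with $s$ bounded derivatives. All linear parameters are given to the estimator, so the lower bounds apply to every joint estimation method. The upper bounds use this knowledge and assume a well-conditioned Gaussian design, which must also be sufficiently strong when the latent loadings are fixed. The minimax squared error is shown to depend on the integer relations among the loadings. For independent standard Gaussian loadings and $\log\log n\ll\log m\ll\log n$, it equals $\exp\{-(1+o(1))\sqrt{(2s/r)\log n\log m}\}$ with high probability. For fixed loadings, a polynomial rate requires zero to be an integer affine combination of them. For the loadings $(1,1,2)$, the error is $n^{-2s/(6s+3)}$ times a factor whose logarithm has the same order as that of the optimal density in Roth's theorem on three-term progressions.

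## I. Introduction

How much can we learn about a sensor while something unmeasured is moving it? Consider a network of identical instruments, each applying the same unknown response curve to its input. Part of each input is recorded, and part comes from a hidden disturbance common to the network. With one instrument, the disturbance blurs the curve. With several, we might hope to compare readings and undo the blur. Whether this works turns out to depend on the arithmetic of the gains with which the disturbance enters.

Hidden variables are often handled by adding a low-rank term to a sparse linear model [2]. Without hidden variables, an unknown monotone link can be learned at a polynomial rate [3], [4]. The SILVar model of Mei and Moura [1] combines these ideas in order to estimate the non-linearity, the direct interactions, and the latent effects together. Their analysis distinguishes the underlying link from the link fitted to the observed variables. Their performance theorem bounds the errors in the sparse and low-rank matrices, and leaves open how well the underlying link can be recovered.

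Existing results address two special cases. With one task, the problem is regression with Berkson errors [6], [7], where Gaussian errors lead to the logarithmic rates of deconvolution [5]. With equal loadings, it is close to the models of shifted curves [8] and multi-reference alignment [9], [10]. To our knowledge, no minimax rate is known for unequal loadings, which is the situation in [1].

We study this case with Gaussian latent variables and noise, and we give the estimator every parameter except the link. Even then, the SILVar procedure cannot be improved to recover the link at a polynomial rate for generic fixed loadings. For Gaussian loadings and $\log\log n\ll\log m\ll\log n$, we find the logarithm of the minimax risk, including its leading constant. For the loadings $(1,1,2)$, we find the exact polynomial exponent and show that the next term is governed by progression-free sets. The lower bounds hold for every design. The upper bounds need a well-conditioned Gaussian design and, for fixed loadings, enough design variance.

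Section II collects the tools we use. Section III sets up the model and states a general lower bound. Section IV describes the estimators, and Section V gives the resulting rates. The proofs are in the appendices.

## II. Background

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm i=\sqrt{-1}$, and $\varphi_W$ for the $N(0,W)$ density.

### A. Progression-Free Sets

Let $\rho(N)$ be the largest density of a subset of $\{1,\dots,N\}$ in which $k_1+k_2=2k_3$ implies $k_1=k_2=k_3$. Behrend [11] and Kelley and Meka [12] proved, respectively, that for large $N$,

$$e^{-C(\log N)^{1/2}}\le\rho(N)\le e^{-c(\log N)^{1/12}}.\tag{1}$$

The exponent $1/12$ has been improved to $1/6-o(1)$ [13]. Cutting an interval into blocks shows that $\rho(N')\le2\rho(N)$ whenever $N'\ge N$.

### B. Testing and Selection

*1) Testing* [14]: Suppose two hypotheses share the law of the regressors, and that the conditional laws of one response vector have $\chi^2$ divergence at most $1/(2n)$ for every value of the regressors. By Pinsker's inequality, the two error probabilities of any test on $n$ independent samples sum to at least $1/2$. If the hypotheses are at distance $D$, every estimator has mean squared error at least $D^2/16$ under one of them.

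*2) Median of means* [15, Thm. 2]: Let $Z_v$, $v\in\mathcal V$, be finitely many real statistics of one sample, with $\mathbb EZ_v^2\le\sigma^2$. Suppose $H=\log(n|\mathcal V|)\le cn$. With probability at least $1-n^{-2}$, their median-of-means estimates satisfy

$$\max_{v}|\hat\mu_v-\mathbb EZ_v|\le C\sigma\sqrt{H/n}.\tag{2}$$

*3) Minimum distance* (in the manner of [16]): Let $\mathcal N$ be a finite subset of a real Hilbert space, and let $\mathcal V$ consist of the normalized differences of its points. Suppose that $u$ is within $\delta$ of some $u^\circ\in\mathcal N$, and that $|\hat\mu_v-\langle u,v\rangle|\le\epsilon$ for all $v\in\mathcal V$. If $\hat u\in\mathcal N$ minimizes $\max_v|\hat\mu_v-\langle\hat u,v\rangle|$, then

$$\|\hat u-u\|\le2\epsilon+3\delta.\tag{3}$$

Indeed, the criterion is at most $\epsilon+\delta$ at both $u^\circ$ and $\hat u$, and we may take $v$ along $\hat u-u^\circ$.

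We also use the standard inequality, for $u,u'\in\mathbb C$ and odd $\ell$,

$$|u-u'|^\ell\le2^{\ell-1}\big||u|^{\ell-1}u-|u'|^{\ell-1}u'\big|.\tag{4}$$

## III. The Link under Latent Variables

### A. Multitask Regression and the Oracle Risk

We observe $n$ independent copies of $(x,y)$, where

$$y_j=g(\theta_j+b_j^\top z)+\xi_j,\quad j=1,\dots,m,\qquad\theta=(A+L)x.\tag{5}$$

Here $z\sim N(0,I_r)$, $\xi\sim N(0,I_m)$, and $x$ are independent. The loadings $b_j^\top$ are the rows of $B\in\mathbb R^{m\times r}$. A latent vector $V_0x+z$ that is correlated with $x$ gives (5) with the low-rank matrix $L=BV_0$. After whitening $z$, this covers jointly Gaussian observed and latent variables, as in the simulations of [1]. We call the law of $\theta$ the *design*.

For an integer $s\ge1$, let $\mathcal G_s$ be the class of nondecreasing links with $|g(0)|\le1$ and $\|g^{(k)}\|_\infty\le1$ for $1\le k\le s$, with derivatives taken in the weak sense. The case $s=1$ corresponds to the monotone Lipschitz class of [1], and $s=2$ to the bounded curvature assumed in [1, Thm. 1]. Define

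$$R_n=\inf_{\hat g}\sup_{g\in\mathcal G_s}\mathbb E\int_{-1}^1(\hat g(t)-g(t))^2\,dt,$$

where $\hat g$ may depend on $A$, $L$, $B$, and the design. A lower bound on $R_n$ applies in particular to methods that must estimate these quantities.

### B. Relations among the Loadings

A *relation* is a vector $k\in\mathbb Z^m$ with $B^\top k=0$. It is a *unit relation* if also $\sum_jk_j=1$.

To see why relations matter, add a small ripple $\epsilon\cos(\Omega t+\psi)$ to a linear link. Products of outputs then contain terms proportional to

$$e^{\mathrm i\psi\sum_jk_j}\,e^{\mathrm i\Omega k^\top\theta}\,e^{\mathrm i\Omega(B^\top k)^\top z}.$$

For large $\Omega$, averaging over $z$ erases such a term unless $B^\top k$ is nearly zero. The surviving terms carry the phase $\psi$ only through $\psi\sum_jk_j$. We measure how close short vectors come to being relations by

$$\Delta_d=\min\{\|B^\top k\|:k\in\mathbb Z^m,\ \|k\|_1\le d,\ B^\top k\ne0\}.$$

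**Theorem 1.** *Suppose $B$ has no unit relation. For every design, every integer $d\ge1$, and every $n$ above an absolute constant,*

$$R_n\ge c\,\min\left\{m^{-4}n^{-1/(d+1)},\ \left(\frac{\Delta_d^2}{(4+\|B\|^2)\log n}\right)^{s}\right\},$$

*where $c>0$ depends only on $s$.*

The proof is in Appendix A. The dependence on $m$ is explicit, which will let the number of tasks grow.

### C. Connection to Related Problems

*1) Berkson errors:* For $m=r=1$ and $b_1\ne0$, there is no nonzero relation. Theorem 1 with $d=\lceil\log n\rceil$ gives the order $(\log n)^{-s}$ familiar from Gaussian deconvolution [5].

*2) Multi-reference alignment:* Bandeira, Rigollet, and Weed [9] control divergences between mixtures through moment tensors. They obtain hard signals from Fourier supports with few short additive relations. Our lower bounds follow this principle. In their model all coordinates are shifted equally, and third moments couple frequencies with $k_1+k_2=k_3$, an equation that dense sets can avoid. The loadings $(1,1,2)$ instead couple frequencies with $k_1+k_2=2k_3$, which is where Roth's theorem enters.

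## IV. Learning the Link

The upper bounds use the following condition.

**Assumption 1.** $\theta\sim N(0,\Sigma)$ with $\tau^2I\preceq\Sigma\preceq\bar\tau^2I$, for constants $0<\tau\le\bar\tau$.

From here on, $c$ and $C$ may depend on $s,r,\tau,\bar\tau$, and also on $B$ when $B$ is fixed. Let $\varphi=\varphi_{\tau^2}$ and

$$\gamma(\omega)=\int g(t)\varphi(t)e^{-\mathrm i\omega t}\,dt.$$

Uniformly over $\mathcal G_s$, the functions $\gamma$ and $\gamma'$ are bounded, and $\int(1+\omega^{2s})|\gamma|^2\le C$. Given an estimate $\hat\gamma$ on $[-K,K]$, we invert the Fourier transform, take the real part, and divide by $\varphi$. Plancherel's theorem gives

$$\int_{-1}^1(\hat g-g)^2\le C\int_{-K}^K|\hat\gamma-\gamma|^2+CK^{-2s}.\tag{6}$$

### A. Cancelling the Latent Variables

Let $J=(j_1,\dots,j_\ell)$ list distinct tasks, and let $B_J$, $\theta_J$, $\Sigma_J$ be the corresponding blocks. We call $J$ *excited* if $\|B_J\|^2\le\tau^2/2$. For such $J$, we can reweight the design so that the $\ell$ arguments of the link become independent. Put $W=\tau^2I-B_JB_J^\top$. For $\omega\in\mathbb R^\ell$ and $\nu=B_J^\top\omega$, define

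$$Y_J=\frac{\varphi_W(\theta_J)}{\varphi_{\Sigma_J}(\theta_J)}\prod_{j\in J}y_j,\qquad\kappa_J(\omega)=\exp\left\{\tfrac{\tau^2}2\nu^\top(\tau^2I-B_J^\top B_J)^{-1}\nu\right\},$$

$$Z_J(\omega)=\kappa_J(\omega)\,Y_J\exp\{-\mathrm i\tau^2\theta_J^\top W^{-1}\omega\}.$$

**Lemma 1.** *Under Assumption 1, if $J$ is excited, then $\kappa_J(\omega)\le e^{\|\nu\|^2}$ and*

$$\mathbb EZ_J(\omega)=\gamma(\omega_1)\cdots\gamma(\omega_\ell).\tag{7}$$

*Moreover, with $C$ independent of $\ell$ and $B$, every measurable $G$ satisfies*

$$\mathbb E|Y_JG(\theta_J)|^2\le C^\ell\int e^{-\|u\|^2/(4\tau^2)}|G(u)|^2\,du.\tag{8}$$

The proof is in Appendix B. The usual exponential cost of deconvolution is paid only for $\nu$. High frequencies therefore avoid this cost when they nearly cancel across tasks.

### B. Estimation Procedures

We use (7) in three ways.

1. A unit relation with entries $\pm1$ gives an unbiased estimate of $|\gamma(\omega)|^{\ell-1}\gamma(\omega)$, which we invert at each frequency.
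2. With many random loadings, every vector of comparable frequencies below a cutoff nearly cancels on some list of tasks. This gives unbiased estimates of $\langle\gamma,v\rangle^\ell$ for test functions $v$ supported in a dyadic band.
3. With loadings $(1,1,2)$, we estimate the triple products along all three-term progressions of frequencies and fit them together.

The last two procedures search a finite net using (2) and (3). We make no claim about their running time.

## V. Performance

We begin with random loadings and a growing number of tasks.

**Theorem 2.** *Fix $s$ and $r$. Let the $b_j$ be independent $N(0,I_r)$ vectors, and suppose that $\log\log n=o(\log m)$ and $\log m=o(\log n)$. Put*

$$\Gamma_n=\sqrt{\frac{2s}{r}\log n\,\log m}.$$

*With probability tending to one over $B$, we have $R_n\ge e^{-(1+o(1))\Gamma_n}$ for every design, and $R_n\le e^{-(1-o(1))\Gamma_n}$ for every design satisfying Assumption 1.*

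The risk is thus smaller than every fixed power of $1/m$ and larger than every fixed power of $1/n$. The following heuristic explains the constant. The smallest signed sum of $\ell$ loadings has size about $m^{-\ell/r}$, so products of $\ell$ outputs reach frequencies up to $m^{\ell/r}$. Such products detect a ripple of amplitude $\epsilon$ only if $\epsilon^{2\ell}\ge1/n$. Balancing $m^{-2s\ell/r}$ against $n^{-1/\ell}$ gives $\Gamma_n$.

Next we fix the loadings.

**Theorem 3.** *Fix $s$, $r$, $m$, and $B$, and let $n$ be large. For every design:*

- *(a) If $B$ has no unit relation, then $n^\eta R_n\to\infty$ for every $\eta>0$. If $B$ is also rational, then $R_n\ge c(\log n)^{-s}$.*
- *(b) For Lebesgue almost every $B$, $R_n\ge c(\log n)^{-s(1+2m/r)}$.*
- *(c) For $B=(1,2)^\top$, $R_n\ge c(\log n)^{-s}$, although $(2,-1)$ is a unit relation.*

*Under Assumption 1:*

- *(d) If some single task is excited, then $R_n\le C(\log n)^{-s}$.*
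- *(e) If a unit relation has entries in $\{0,\pm1\}$ and its support is an excited list of $\ell$ tasks, then $R_n\le Cn^{-2s/(\ell(2s+1))}$.*

Parts (a) and (e) give a dichotomy for loadings taken from a fixed finite set. If zero is not an integer combination of its elements with coefficients summing to one, no fixed number of tasks yields a polynomial rate. If it is, then enough tasks of each kind yield a polynomial rate under Assumption 1 with $\tau$ large. Part (c) shows that the repetition can be necessary.

Repeating the first loading in (c) changes the rate completely.

**Theorem 4.** *Fix $s$ and $m$, and let $r=1$. Suppose every loading is $1$ or $2$, with at least two equal to $1$ and at least one equal to $2$. Put $\beta=2s/(6s+3)$ and $\rho_n=\rho(\lceil n^{1/(6s+3)}\rceil)$. For large $n$,*

$$c\,\frac{\rho_n}{\log^2n}\ \le\ n^\beta R_n\ \le\ C\,(\rho_n^2\log n)^\beta.\tag{9}$$

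*The lower bound holds for every design. The upper bound holds under Assumption 1 with $\tau^2\ge12$.*

When both bounds apply, (1) absorbs the logarithmic factors, and

$$\log\frac{n^{-\beta}}{R_n}\asymp\log\frac1{\rho_n}.$$

Hence the exponent is exactly $\beta$, yet $R_n$ is not of order $n^{-\beta}(\log n)^a$ for any real $a$. Finding the order of the left side is equivalent to finding the order of $\log(1/\rho(N))$.

Table I lists some consequences for Lipschitz links.

**Table I.** Oracle risk for $s=r=1$ and fixed $m$, under Assumption 1 with $\tau$ large enough.

| Loadings | $R_n$ |
|---|---|
| $(1,1,1)$, $(1,2)$, or $(1,1,3)$ | of order $1/\log n$ |
| $(1,1,2)$ | $n^{-2/9-o(1)}$ |
| almost every $B\in\mathbb R^m$ | between $c(\log n)^{-2m-1}$ and $C/\log n$ |

## VI. Conclusion

A single Gaussian latent variable with generic fixed loadings prevents every method from recovering the SILVar link at a polynomial rate. What additional tasks contribute is determined by short integer combinations of their loadings. Under a well-conditioned Gaussian design, this gives the exponent $\Gamma_n$ for random loadings in the range of Theorem 2. With enough design variance, it gives a rate governed by Roth's theorem for the loadings $(1,1,2)$.

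Two questions remain. For generic $B$ and fixed $m$, our bounds do not identify the power of $\log n$. Also, our upper bounds use the linear parameters, and we have not shown that they persist when those parameters are estimated.

## Appendix A: Proof of Theorem 1

### A. Proposition

Consider real functions $f(t)=\sum_{k\in\mathbb Z}c_ke^{\mathrm ik\Omega t}$ with $\sum_k|c_k|\le1/(4m^2)$. For a multi-index $\alpha$, expand

$$\prod_{j}f(\theta_j+b_j^\top z)^{\alpha_j}=\sum_{k\in\mathbb Z^m}c_{\alpha,k}\,e^{\mathrm i\Omega k^\top\theta}e^{\mathrm i\Omega(B^\top k)^\top z}.\tag{10}$$

Call a term *resonant* if $B^\top k=0$, and let $M_\alpha^f(\theta)$ be the sum of the resonant terms.

**Proposition 1.** *Let $f_0,f_1$ be two such functions, let $\epsilon=\max(\|f_0\|_\infty,\|f_1\|_\infty)$, and let $1\le d\le\infty$. Suppose that for $|\alpha|\le d$, every nonzero non-resonant term of either function satisfies*

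$$\Omega^2\|B^\top k\|^2\ge(4+\|B\|^2)\log n.\tag{11}$$

*Let $P_0,P_1$ be the laws of $y$ given $\theta$ under the links $t/2+f_0(t)$ and $t/2+f_1(t)$. Then $\chi^2(P_1\|P_0)\le C D^2$ for every $\theta$, where $C$ is absolute and*

$$D=\sum_{|\alpha|\le d}m^{|\alpha|}\|M_\alpha^{f_1}-M_\alpha^{f_0}\|_\infty+\frac1n+m^2\|f_1-f_0\|_\infty(2m^2\epsilon)^d.$$

*Proof.* Fix $\theta$. Work under the law $Q$ of $(z,y)$ for the link $t/2$, so that $\xi=y-(\theta+Bz)/2$. Write $\Pi$ for conditional expectation given $y$. For $u\in\mathbb C^m$, let

$$\mathcal E(u)=e^{u^\top\xi-u^\top u/2}=\sum_\alpha h_\alpha(\xi)u^\alpha.$$

Under the link $t/2+f(t)$, the density of $y$ relative to its law under $Q$ is $\Lambda_f=\Pi\,\mathcal E(F)$, where $F_j=f(\theta_j+b_j^\top z)$.

Put $U=\Pi e^{\|\xi\|_1/m}$. Since $|F_j|\le1/m$, Jensen's inequality gives

$$\mathbb E_QU^3\le\mathbb Ee^{3|\xi_1|},\qquad\Lambda_f\ge e^{-1/2}/U.\tag{12}$$

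Cauchy's estimate on the polydisc $|u_j|\le1/m$ gives

$$\Pi|h_\alpha|\le e^{1/2}m^{|\alpha|}U.\tag{13}$$

Given $y$, we have $z\sim N(\mu,V)$ for some $\mu$, with $V=(I+B^\top B/4)^{-1}$. Also $\xi=\Pi\xi-B(z-\mu)/2$. Thus, for $\nu\in\mathbb R^r$ and $w=\mathrm i\nu-B^\top u/2$,

$$\Pi[e^{\mathrm i\nu^\top z}\mathcal E(u)]=\exp\{\mathrm i\nu^\top\mu+u^\top\Pi\xi-u^\top u/2+w^\top Vw/2\}.$$

Because $BVB^\top/4\preceq I$, on the polydisc we have

$$\operatorname{Re}\,w^\top Vw\le\|u\|^2-\tfrac12\nu^\top V\nu\le1-\frac{2\|\nu\|^2}{4+\|B\|^2}.$$

Since $e^{\|\Pi\xi\|_1/m}\le U$, a second use of Cauchy's estimate yields

$$\big|\Pi[e^{\mathrm i\nu^\top z}h_\alpha]\big|\le e\,m^{|\alpha|}U\exp\left\{-\frac{\|\nu\|^2}{4+\|B\|^2}\right\}.\tag{14}$$

We now insert (10) into $\Lambda_f=\sum_\alpha\Pi[h_\alpha F^\alpha]$. There are at most $m^p$ multi-indices of degree $p$, and $\sum_k|c_{\alpha,k}|\le(4m^2)^{-|\alpha|}$. All series therefore converge absolutely. The difference $\Lambda_{f_1}-\Lambda_{f_0}$ has three parts.

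- By (13), the resonant terms with $|\alpha|\le d$ contribute at most $CU$ times the sum in $D$.
- By (11) and (14), the other terms with $|\alpha|\le d$ contribute at most $CUn^{-1}\sum_p4^{-p}$.
- By (13), the terms with $|\alpha|>d$ contribute at most
$$CU\|f_1-f_0\|_\infty\sum_{p>d}m^{2p}p\,\epsilon^{p-1}\le C'Um^2\|f_1-f_0\|_\infty(2m^2\epsilon)^d,$$
where we used $p\le2^{p-1}$ and $2m^2\epsilon\le1/2$.

Hence $|\Lambda_{f_1}-\Lambda_{f_0}|\le CUD$. By (12),

$$\chi^2(P_1\|P_0)=\mathbb E_Q\frac{(\Lambda_{f_1}-\Lambda_{f_0})^2}{\Lambda_{f_0}}\le CD^2\,\mathbb E_QU^3\le C'D^2.\qquad\square$$

### B. Theorem

As $k$ ranges over the relations, the sums $\sum_jk_j$ form a group $q\mathbb Z$ with $q\ge0$ and $q\ne1$. Take $\psi=\pi$ if $q$ is even, and $\psi=\pi(q-1)/q$ otherwise. Then $e^{\mathrm iq\psi}=1$ and $|1-e^{\mathrm i\psi}|\ge1$.

No loading is zero, since a zero loading would give a unit relation. Hence $\Delta_d\le\|B\|$, and $X=\sqrt{(4+\|B\|^2)\log n}/\Delta_d\ge1$. Let $\Omega$ be the least multiple of $\pi$ with $\Omega\ge X$, so that $\Omega\le5X$. Set

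$$f_0(t)=\epsilon\cos\Omega t,\qquad f_1(t)=\epsilon\cos(\Omega t+\psi),\qquad\epsilon=c_0\min\{\Omega^{-s},m^{-2}n^{-1/(2d+2)}\}.$$

For $c_0\le1/4$, both links lie in $\mathcal G_s$. In (10), $c_{\alpha,k}=0$ unless $\|k\|_1\le|\alpha|$, so (11) holds.

Passing from $f_0$ to $f_1$ multiplies $c_{\alpha,k}$ by $e^{\mathrm i\psi\sum_jk_j}$, which equals one for resonant terms. Proposition 1 therefore gives $\chi^2\le C(n^{-1}+c_0n^{-1/2})^2$. This is at most $1/(2n)$ for small $c_0$ and large $n$. Finally,

$$\int_{-1}^1(f_1-f_0)^2=\epsilon^2|1-e^{\mathrm i\psi}|^2\ge\epsilon^2,$$

so the testing bound gives $R_n\ge\epsilon^2/16$. $\square$

## Appendix B: Proof of Lemma 1

The bound on $\kappa_J$ follows from $\|B_J\|^2\le\tau^2/2$.

The weight in $Y_J$ changes the law of $\theta_J$ to $N(0,W)$. Under this law, $t=\theta_J+B_Jz\sim N(0,\tau^2I)$, and

$$\theta_J\mid t\sim N\big(Wt/\tau^2,\ WB_JB_J^\top/\tau^2\big).$$

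Using $B_J^\top W^{-1}=(\tau^2I-B_J^\top B_J)^{-1}B_J^\top$, we obtain

$$\mathbb E\big[e^{-\mathrm i\tau^2\theta_J^\top W^{-1}\omega}\mid t\big]=e^{-\mathrm i\omega^\top t}/\kappa_J(\omega).$$

The tasks are distinct, so averaging over the noise replaces the product of the $y_j$ by $\prod_{p\le\ell}g(t_p)$. The $t_p$ are independent, and (7) follows.

For (8), the inequalities $\tau^2I/2\preceq W\preceq\tau^2I\preceq\Sigma_J\preceq\bar\tau^2I$ give

$$\varphi_W/\varphi_{\Sigma_J}\le C^\ell,\qquad\varphi_W(u)\le C^\ell e^{-\|u\|^2/(2\tau^2)}.$$

Also, $1+g(t_p)^2\le Ce^{t_p^2/(8\tau^2)}$ and $\|t\|^2\le2\|\theta_J\|^2+\tau^2\|z\|^2$. Hence

$$\mathbb E\Big[\prod_{j\in J}y_j^2\,\Big|\,\theta_J\Big]\le C^\ell e^{\|\theta_J\|^2/(4\tau^2)}\,\mathbb Ee^{\|z\|^2/8}.$$

Multiplying the three bounds proves (8). $\square$

## Appendix C: Proof of Theorem 2

Let $\ell_*=\sqrt{r\log n/(2s\log m)}$. Then $\ell_*\to\infty$ and

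$$\Gamma_n=\frac{\log n}{\ell_*}=\frac{2s}r\ell_*\log m,\qquad\log m+\log\log n=o(\Gamma_n),\qquad\Gamma_n=o(\log n).\tag{15}$$

Let $\ell$ be the least odd integer with $\ell\ge\ell_*$. For a power of two $K$, split $[-K,K]$ into the *bands* $[-1,1]$ and $\{a<|\omega|\le2a\}$, where $a=1,2,4,\dots,K/2$.

### A. Proposition

We use a second moment argument of the kind familiar from random number partitioning [18].

**Proposition 2.** *There is a power of two $K\le m^{\ell/r}$, with $\log K\sim\ell(\log m)/r$, for which the following holds with probability tending to one. For every band $I$ and every $\omega\in I^\ell$, some excited list $J(\omega)$ of $\ell$ tasks satisfies $\|B_{J(\omega)}^\top\omega\|_\infty\le2$. The map $\omega\mapsto J(\omega)$ can be taken measurable.*

*Proof.* Let $\delta=\min\{1/2,\tau/\sqrt{2r}\}/\ell$. Any $\ell$ tasks with loadings in the cube $[-\delta,\delta]^r$ form an excited list.

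The law $N(0,I_r)$ is a mixture that gives weight $c\delta^r$ to the uniform law on this cube. With probability tending to one, at least $cm\delta^r/2$ rows come from that component. Conditionally on which rows these are, they are independent and uniform.

From these rows, form $\lceil2\delta^{-r}\log^2n\rceil$ disjoint batches, each consisting of $\ell$ groups of $m'$ rows. Since $\ell=O(\sqrt{\log n})$ and $\log\log n=o(\log m)$, we can take $m'=m^{1-o(1)}$. Let $K$ be the largest power of two with $K^r\le(m')^\ell$.

Fix a batch, a scale $a$, and $k\in\mathbb Z^\ell$ with $a\le|k_p|\le2a$ for all $p$. Let $X$ count the choices of one row from each group for which

$$\Big\|\sum_pk_pb_{j_p}\Big\|_\infty\le1.$$

The coordinates of this sum are independent, symmetric, unimodal, and supported in $[-a,a]$. A given choice thus succeeds with probability $p_0\ge a^{-r}$, and $\mathbb EX=(m')^\ell p_0\ge1$.

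A different choice contains a fresh row. Conditionally on all other rows, it succeeds with probability at most $(a\delta)^{-r}\le\delta^{-r}p_0$. Therefore

$$\mathbb EX^2\le\mathbb EX+\delta^{-r}(\mathbb EX)^2,\qquad\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\delta^r}2.$$

All batches fail with probability at most $e^{-\log^2n}$. There are at most $K(2K+1)^\ell=e^{O(\log n)}$ pairs $(a,k)$. With probability tending to one, every pair therefore has a successful choice.

For $\omega\in I^\ell$ with $I$ a dyadic band, round $\omega$ to an integer vector $k$ and use the choice for $k$. Rounding changes each coordinate of the sum by at most $\ell\delta\le1/2$. For the band $[-1,1]$, any $\ell$ rows in the cube will do. $\square$

### B. Theorem

*Lower bound.* For a nonzero integer vector $k$, we have $B^\top k\sim N(0,\|k\|^2I_r)$, so

$$\mathbb P(\|B^\top k\|\le\eta)\le(\eta/\|k\|)^r.\tag{16}$$

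In particular, there is almost surely no nonzero relation. At most $(3m)^d$ integer vectors have $\|k\|_1\le d$. By a union bound and Markov's inequality, with probability at least $1-(r+1)/m$,

$$\Delta_d\ge(3m)^{-(d+1)/r}\qquad\text{and}\qquad\|B\|^2\le m^2.$$

Take $d+1=\lceil\ell_*\rceil$. By (15), both terms in Theorem 1 are at least $e^{-(1+o(1))\Gamma_n}$.

*Upper bound.* Work on the event of Proposition 2, and fix a band $I$. The functions $v\in L^2(I)$ with $v(-\omega)=\overline{v(\omega)}$ form a real Hilbert space containing $\gamma|_I$. For a unit vector $v$ in this space, set

$$Z_v=\operatorname{Re}\int_{I^\ell}Z_{J(\omega)}(\omega)\prod_{p=1}^\ell\overline{v(\omega_p)}\,d\omega.$$

By (7), $\mathbb EZ_v=\langle\gamma,v\rangle^\ell$.

The part of the integral over $D_J=\{\omega:J(\omega)=J\}$ has the form $Y_JG_J(\theta_J)$. Here $G_J(u)$ is the Fourier transform of $1_{D_J}\kappa_J\prod_p\overline{v(\omega_p)}$, evaluated at $\tau^2W^{-1}u$. We have $\kappa_J\le e^{4r}$ on $D_J$ and $\det(W/\tau^2)\le1$. Plancherel's theorem gives

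$$\int|G_J|^2\le(2\pi)^\ell e^{8r}\int_{D_J}\prod_p|v(\omega_p)|^2\,d\omega.$$

The integrals on the right sum to one over the at most $m^\ell$ lists $J$. By Cauchy–Schwarz and (8), $\mathbb EZ_v^2\le(Cm)^\ell$.

The possible functions $\gamma|_I$ are uniformly bounded and Lipschitz. They therefore contain a $K^{-s}$-net $\mathcal N$ in $L^2(I)$ with $\log|\mathcal N|\le CK^{s+2}$. Apply (2) to the normalized differences of $\mathcal N$, with $H\le CK^{s+2}\log n=n^{o(1)}$, and take real $\ell$th roots of the estimates. By (4), with probability at least $1-n^{-2}$, every $\langle\gamma,v\rangle$ is then estimated within $\epsilon$, where

$$\epsilon^2\le Cm(H/n)^{1/\ell}\le m^C(\log n)\,n^{-1/\ell}.$$

The last step uses $K\le m^{\ell/r}$.

By (3), the selected net point has squared error at most $C(\epsilon^2+K^{-2s})$. On the exceptional event, its squared error is at most $C$. Summing over the $O(\log n)$ bands and using (6),

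$$R_n\le m^C(\log n)^2\big(n^{-1/\ell}+K^{-2s}\big).$$

By (15) and $\ell\sim\ell_*$, this is $e^{-(1-o(1))\Gamma_n}$. $\square$

## Appendix D: Proof of Theorem 3

(a) For each fixed $d$, we have $\Delta_d>0$. Theorem 1 then gives $R_n\ge cn^{-1/(d+1)}$ for large $n$, and $d$ is arbitrary. If $B$ is rational, then $\inf_d\Delta_d>0$, and we take $d=\lceil\log n\rceil$.

(b) Give $B$ the standard Gaussian law, which has the same null sets as Lebesgue measure. In (16), take $\eta=\|k\|^{-m/r}$. The bounds $\|k\|^{-m-r}$ are summable over $\mathbb Z^m\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $B$ has no nonzero relation and satisfies $\Delta_d\ge cd^{-m/r}$ for all $d$. Apply Theorem 1 with $d=\lceil\log n\rceil$.

(c) Let $\chi$ be a nonzero smooth real function of period $\pi/2$ that vanishes near the multiples of $\pi/2$. Put $\Phi(t)=\chi(t)\operatorname{sgn}(\sin t)$, which is smooth. Odd powers of $\Phi$ change sign under a shift by $\pi$, so they have only odd frequencies. Even powers have period $\pi/2$, so their frequencies lie in $4\mathbb Z$.

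Take $f_1(t)=-f_0(t)=c_0\Omega^{-s}\Phi(\Omega t)$, where $\Omega$ is the least multiple of $\pi$ with $\Omega^2\ge9\log n$. For small $c_0$, both links lie in $\mathcal G_s$ and Proposition 1 applies with $d=\infty$.

Consider a nonzero resonant term, so that $k_1=-2k_2$. Since $k_1$ is even, $\alpha_1$ is even, and hence $4$ divides $k_1$. It follows that $k_2$ is even, and therefore so is $\alpha_2$. The resonant terms of $f_0$ and $f_1$ thus agree, and $\chi^2(P_1\|P_0)\le C/n^2$. The testing bound gives $R_n\ge c\Omega^{-2s}$.

(d) For an excited task $j$, estimate $\gamma(\omega)$ by the sample mean of $Z_{(j)}(\omega)$. By Lemma 1, the mean squared error is at most $Ce^{\tau^2\omega^2}/n$. Use (6) with $K^2=(\log n)/(2\tau^2)$.

(e) Let $J$ be the support of the relation, and let $k\in\{\pm1\}^\ell$ list its nonzero entries. Then $\ell$ is odd. Since $B_J^\top k=0$, Lemma 1 shows that for every $\omega\in\mathbb R$, the statistic $Z_J(\omega k)$ has second moment at most $C$ and mean $|\gamma(\omega)|^{\ell-1}\gamma(\omega)$.

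Define $\hat\gamma(\omega)$ by equating $|\hat\gamma|^{\ell-1}\hat\gamma$ to the sample mean. By (4) and Jensen's inequality, $\mathbb E|\hat\gamma(\omega)-\gamma(\omega)|^2\le Cn^{-1/\ell}$. Use (6) with $K=n^{1/(\ell(2s+1))}$. $\square$

## Appendix E: Proof of Theorem 4

### A. Proposition

For $u\in\mathbb C^N$, let

$$T(u)=(u_{k_1}u_{k_2}\bar u_{k_3})_{k_1+k_2=2k_3},$$

where the triples with $k_1=k_2=k_3$ are included.

**Proposition 3.** *Let $R=N\rho(N)$. There is an absolute constant $C$ such that for all $u,u'\in\mathbb C^N$,*

$$\|u-u'\|^6\le CR^2\|T(u)-T(u')\|^2.$$

The factor $R^2$ is optimal. To see this, take $u=-u'$ to be the indicator of a largest progression-free set.

*Proof.* We first show that for nonnegative weights $w_k$,

$$\sum_kw_k\le3R^{2/3}Q^{1/3},\qquad Q=\sum_{k_1+k_2=2k_3}w_{k_1}w_{k_2}w_{k_3}.\tag{17}$$

We use the deletion method [19]. Assume $Q>0$, since otherwise $w=0$, and let $\lambda=(R/Q)^{1/3}$.

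Keep each index with $\lambda w_k\le1$ independently with probability $\lambda w_k$. Then delete one point from each surviving nontrivial progression. The remaining set is progression-free, so taking expectations gives

$$\lambda\sum_{\lambda w_k\le1}w_k-\lambda^3Q\le R.$$

Every other index has $w_k\le\lambda^2w_k^3$, so these indices have total weight at most $\lambda^2Q$. Thus $\sum_kw_k\le R/\lambda+2\lambda^2Q$, which is (17).

By symmetry, it now suffices to bound the contribution to $\|u-u'\|^2$ from the indices with $|u'_k|\le|u_k|$ and $u'_k\ne u_k$. For these, put $\zeta_k=u_k'/u_k$. If $|\zeta|\le1$, then

$$\big|\zeta-|\zeta|^2\zeta\big|\le1-|\zeta|^3\le\big|1-|\zeta|^2\zeta\big|,$$

and so $\big|1-|\zeta|^2\zeta\big|\ge|1-\zeta|/2$.

For each integer $h\ge0$, partition $\{|\zeta|\le1:2^{-h}<|1-\zeta|\le2^{1-h}\}$ into a bounded number of cells of diameter at most $2^{-h}/8$. If $\zeta_{k_1},\zeta_{k_2},\zeta_{k_3}$ lie in one cell, then

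$$|1-\zeta_{k_1}\zeta_{k_2}\bar\zeta_{k_3}|\ge\big|1-|\zeta_{k_3}|^2\zeta_{k_3}\big|-2^{-h}/4\ge2^{-h}/4.$$

Set $w_k=|u_k|^2$ for the indices belonging to this cell, and $w_k=0$ otherwise. The last inequality gives $Q\le16\cdot4^h\|T(u)-T(u')\|^2$. By (17), the cell contributes at most

$$4^{1-h}\sum_kw_k\le C4^{-2h/3}R^{2/3}\|T(u)-T(u')\|^{2/3}$$

to $\|u-u'\|^2$. Summing over the cells and over $h$, and then cubing, proves the claim. $\square$

### B. Theorem

*Lower bound.* Let $N=\lceil n^{1/(6s+3)}\rceil$ and $M=\lfloor N/\log^2n\rfloor$. Choose a progression-free set $S\subset\{10M+1,\dots,11M\}$ with

$$|S|=M\rho(M)\ge M\rho_n/2.$$

Let $\Omega$ be the least multiple of $\pi$ with $\Omega^2\ge(4+\|B\|^2)\log n$. For $\sigma\in\{\pm1\}^S$, put

$$f_\sigma(t)=a\sum_{k\in S}\sigma_k\cos(k\Omega t),\qquad a=c_0n^{-1/6}.$$

Since $a|S|\to0$ and $B$ is integral, these functions meet the hypotheses of Proposition 1 for large $n$.

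The Salem–Zygmund inequality [17, Ch. 6] gives $\|f_\sigma\|_\infty\le Ca\sqrt{|S|\log(11M)}$ for at least $7/8$ of the sign vectors. Call these vectors *good*. They satisfy

$$\|f_\sigma\|_\infty\le CN^{-s}/\sqrt{\log n}.$$

The largest frequency is at most $11M\Omega\le N$. By Bernstein's inequality, the first $s$ derivatives of a good $f_\sigma$ are $O(1/\sqrt{\log n})$. Hence $t/2+f_\sigma(t)$ lies in $\mathcal G_s$. Since $s\ge1$, we also have $\|f_\sigma\|_\infty^3\le N^{-3s}\le n^{-1/3}$.

We next identify the resonant products of $p\le3$ factors. Such a product has frequencies $k_1,\dots,k_p\in S$ and tasks $j_1,\dots,j_p$, possibly repeated, with $\sum_h\pm b_{j_h}k_h=0$. Since

$$\Big|\sum_h\pm b_{j_h}(k_h-10M)\Big|\le6M,$$

the integer $\sum_h\pm b_{j_h}$ must vanish. This leaves the following cases.

- For $p=1$, there is no resonance.
- For $p=2$, resonance forces $k_1=k_2$, so the coefficient does not depend on $\sigma$.
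- For $p=3$, resonance forces $k_1+k_2=2k_3$ after reordering, so all three frequencies coincide.

Changing one sign therefore changes each $M_\alpha^{f_\sigma}$ with $|\alpha|\le3$ by at most $Ca^3$. For two good vectors that differ in one coordinate, Proposition 1 with $d=3$ gives

$$\chi^2\le C\big(a^3+n^{-1}+an^{-1/3}\big)^2\le\frac1{2n}$$

when $c_0$ is small and $n$ is large.

We finish with Assouad's argument [14], restricted to the good vectors. The functions $\cos(k\Omega t)$, $k\in S$, are orthonormal on $[-1,1]$. Given $\hat g$, let $\hat\sigma_k$ be the sign of the corresponding coefficient of $\hat g(t)-t/2$. By Bessel's inequality, the loss is at least $a^2\#\{k:\hat\sigma_k\ne\sigma_k\}$.

In each direction $k$, at least $3/4$ of the edges of the cube have two good endpoints. On each such edge, the two probabilities that $\hat\sigma_k\ne\sigma_k$ sum to at least $1/2$. Averaging over the good vectors gives

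$$R_n\ge\tfrac3{16}a^2|S|\ge c\,n^{-\beta}\rho_n/\log^2n.$$

*Upper bound.* Let $J$ list three tasks with loadings $(1,1,2)$. This list is excited because $\tau^2\ge12$. Put

$$K=\Big\lceil\big(n/(\rho_n^2\log n)\big)^{1/(6s+3)}\Big\rceil.$$

By (1), $N\le K\le\sqrt n$ for large $n$. In particular, $\rho(2K)\le2\rho_n$.

Fix $\eta\in[0,1)$, and let $u_k=\gamma(k+\eta)$ for $-K\le k<K$. If $k_1+k_2=2k_3$, the vector $\omega=(k_1+\eta,\,k_2+\eta,\,-k_3-\eta)$ satisfies $B_J^\top\omega=0$. Hence $Z_J(\omega)=Y_Je^{-\mathrm i\omega^\top\theta_J}$. By (7), the array $Z$ of these statistics has mean $T(u)$.

For a complex array $v$ of unit norm, $\langle Z,v\rangle=Y_JG(\theta_J)$ for a function $G$ whose modulus is $2\pi$-periodic in each variable. By Parseval's identity, $|G|^2$ has mean one over a period. The periodization of the Gaussian weight in (8) is bounded, so $\mathbb E|\langle Z,v\rangle|^2\le C$.

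Let $\mathcal N$ be a grid of spacing $n^{-2}$ in a polydisc of constant radius that contains every possible $u$. Then $\log|\mathcal N|\le CK\log n$, and $T(u)$ is within $CKn^{-2}$ of $T(\mathcal N)$. Apply (2) and (3) to $T(\mathcal N)$, using the real part of the inner product. We obtain $\hat u\in\mathcal N$ such that, with probability at least $1-n^{-2}$,

$$\|T(\hat u)-T(u)\|^2\le CK(\log n)/n.$$

On the exceptional event, $\|\hat u-u\|^2\le CK$. Proposition 3, applied to these $2K$ consecutive indices, now gives

$$\mathbb E\|\hat u-u\|^2\le CK\big(\rho_n^2(\log n)/n\big)^{1/3}.$$

Break ties in a fixed order, so that $\hat u$ is measurable in $\eta$, and set $\hat\gamma(k+\eta)=\hat u_k$. Integrating over $\eta$ and using (6),

$$R_n\le CK\left(\frac{\rho_n^2\log n}n\right)^{1/3}+CK^{-2s}\le C'\left(\frac{\rho_n^2\log n}n\right)^\beta.\qquad\square$$

## References

[1] J. Mei and J. M. F. Moura, "SILVar: Single index latent variable models," *IEEE Trans. Signal Process.*, 2018, doi:10.1109/TSP.2018.2818075.

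[2] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, no. 4, 2012.

[3] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," arXiv:1104.2018, 2011.

[4] F. Balabdaoui, C. Durot, and H. Jankowski, "Least squares estimation in the monotone single index model," *Bernoulli*, vol. 25, no. 4B, 2019.

[5] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, no. 3, 1991.

[6] A. Delaigle, P. Hall, and P. Qiu, "Nonparametric methods for solving the Berkson errors-in-variables problem," *J. Roy. Statist. Soc. B*, vol. 68, no. 2, 2006.

[7] A. Meister, "Nonparametric Berkson regression under normal measurement error and bounded design," *J. Multivariate Anal.*, vol. 101, no. 5, 2010.

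[8] J. Bigot and S. Gadat, "A deconvolution approach to estimation of a common shape in a shifted curves model," *Ann. Statist.*, vol. 38, no. 4, 2010.

[9] A. S. Bandeira, P. Rigollet, and J. Weed, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546, 2017.

[10] O. Al-Ghattas, A. Little, D. Sanz-Alonso, and M. Sweeney, "Functional multi-reference alignment via deconvolution," arXiv:2506.12201, 2025.

[11] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, no. 12, 1946.

[12] Z. Kelley and R. Meka, "Strong bounds for 3-progressions," arXiv:2302.05537, 2023.

[13] R. Raghavan, "Improved bounds for 3-progressions," arXiv:2603.27045, 2026.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.

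[16] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, no. 2, 1985.

[17] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge Univ. Press, 1985.

[18] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, vol. 23, no. 3, 1986.

[19] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
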